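# Plant location with co-location is hard to approximate with any constant number of assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

In the double-assignment plant location problem with co-location, introduced by Marín and Pelegrín, each client is served by two facilities and prescribed pairs of clients must have a facility in common. We ask how many assignments per client an efficient algorithm needs in order to approach the cost of the best double assignment. Unless P = NP, no constant number is enough. For every $\ell\ge2$ there is $\varepsilon>0$ such that it is NP-hard to come within a factor $n^\varepsilon$ of that cost, where $n$ is the number of clients, even if each client may use $\ell$ facilities. This holds on the real line, with zero opening costs and a number of facilities that depends only on $\ell$. The construction also shows, unconditionally, that the three-indexed relaxation keeps a polynomial gap after all its clique facets are added. On the positive side, for $m$ facilities in a Euclidean space of fixed dimension, $\ell=(\log^*m)^{O(\log^*m)}$ assignments suffice for a factor $O(\ell)$. In arbitrary metrics, a randomized algorithm attains a factor $n^{O(1/\ell)}$ for every large fixed $\ell$.

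*Keywords:* Discrete Location, Multiple Assignment, Hardness of Approximation, Integrality Gap

*MSC:* 90B80, 90C10, 68Q17

## 1. Introduction

The Simple Plant Location Problem tolerates many side constraints. When allocation costs are distances, a large number of its variants can be approximated within a constant factor. One of them is the fault-tolerant model, in which each client is served by several facilities [1].

Less is known about constraints that relate clients to one another. Incompatible clients were studied polyhedrally in [2]. Friggstad and Wu [3] observed that they encode graph coloring, and gave constant-factor algorithms for structured cases. Abbasi et al. [4] considered clients that are matched and served in pairs.

The opposite of incompatibility is the subject of Marín and Pelegrín [5], see also [6]. In their double-assignment plant location problem with co-location (DPLP), each client receives two facilities and *tied* clients must share one. The model describes terminals of a telecommunication network that need a common concentrator. They found all the clique facets of a three-indexed formulation, and these closed the gap in almost all their test instances. They ended by pointing to the extension to three or more assignments.

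Two questions follow from that work. Is the strength of the clique facets a general phenomenon? And do further assignments make good solutions easy to find? A few more connections per client are a natural concession to an algorithm, since they make ties easier to satisfy. We know of no earlier result on the approximability of the metric DPLP, with or without this concession.

The closest work concerns coverage in multi-interface networks. There each node activates some interfaces from a list, and adjacent nodes must share an active one. Minimizing the largest number of active interfaces is NP-hard with 16 interface types, and has logarithmic hardness of approximation when the number of types and the optimum are unbounded [7]. A matching logarithmic algorithm is given in [8]. These results leave open whether a constant number of interfaces per node can be attained when two suffice. Our first theorem answers this as well. It has the same "fixed constant against any constant" form as the hardness theorems for hypergraph and graph coloring [9, 10], which we do not use.

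Our contributions are the following.

1. For every fixed $\ell$, it is NP-hard to come within a factor $n^{\varepsilon(\ell)}$ of the DPLP optimum with $\ell$ assignments per client, even on a line with constantly many facilities and no opening costs (Theorem 2).
2. On such instances, all inequalities valid for subinstances with $n^{\varepsilon}$ clients, which include the clique facets, can leave a polynomial gap (Corollary 1).
3. In Euclidean spaces of fixed dimension, $\ell=(\log^*m)^{O(\log^*m)}$ assignments give a factor $O(\ell)$ (Theorem 3).
4. In any metric, a large fixed $\ell$ gives a factor $n^{O(1/\ell)}$ by a randomized algorithm (Theorem 4).

Thus, if P $\ne$ NP, the number of assignments needed on the line or in the plane is unbounded, although it grows more slowly than any fixed iterate of the logarithm.

Section 2 states the problem and the tools. Sections 3 and 4 contain the combinatorial core of the reduction. Section 5 carries it to the line by means of a distribution from differential privacy [11]. Section 6 presents the algorithms, and Section 7 the conclusions.

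## 2. Problem statement and preliminaries

Let $I$ be a set of $n$ clients and $J$ a set of $m\ge2$ candidate facilities, with opening costs $f_j\ge0$ and allocation costs $c_{ij}\ge 0$. The edges of the graph $G_T=(I,E_T)$ are the tied pairs. An instance is *metric* if clients and facilities are points of a metric space, possibly coincident, and $c_{ij}$ is their distance. We write $[p]=\{1,\dots,p\}$, and $\log^*$ for the iterated logarithm.

**Definition 1.** An *$\ell$-assignment* consists of a set $O\subseteq J$ and sets $F_i\subseteq O$ with $2\le|F_i|\le\ell$, such that $F_i\cap F_{i'}\ne\emptyset$ for all $(i,i')\in E_T$. Its cost is $\sum_{j\in O}f_j+\sum_{i\in I}\sum_{j\in F_i}c_{ij}$. The minimum cost is denoted by $\mathrm{OPT}_\ell$.

The optimum of the DPLP is $\mathrm{OPT}_2$, and $\mathrm{OPT}_\ell\le \mathrm{OPT}_2$. The difference can be large.

**Example 1.** Put two free facilities and $K$ clients at each of the points $-1,0,1$. Add a client at $0$ that is tied to all the others. With two assignments it misses one of the three points, so $\mathrm{OPT}_2\ge K$. On the other hand, $\mathrm{OPT}_3\le2$.

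*Label Cover*

A Label Cover instance is a simple bipartite graph with a set of labels for each vertex. Each edge carries a map from the labels of its left end to those of its right end. A labeling *satisfies* the edge if the map sends the left label to the right label. A labeling of a set of vertices is *consistent* if it satisfies all edges inside that set.

We use the following consequence of the PCP and parallel repetition theorems [12, 13]. For every $\gamma>0$, a 3SAT formula $\varphi$ can be transformed in polynomial time into a Label Cover instance whose label sets have size bounded in terms of $\gamma$. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\gamma$ of the edges. Unsatisfiability will be used only through this bound.

*Blocks and chains*

We need a layered and smooth version of this problem, as in [14, 15]. Fix integers $L<N$ with $L/(N-L)\le\gamma$. Draw $N$ independent uniform edges and a uniform ordering of the $N$ positions. For $t\in[L]$, the *block* $U_t$ is the $N$-tuple of vertices that has the right end of the edge in the first $t$ positions of the ordering, and the left end elsewhere. We call $(U_1,\dots,U_L)$ a *chain*. A random block is $U_t$ with $t$ uniform.

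Let $\Sigma_U$ be the set of $N$-tuples of labels for the block $U$. We call its elements the labels of $U$, and let $R$ be a constant bound on $|\Sigma_U|$. If $U=U_t$, $W=U_{t'}$ and $t\le t'$, the edge maps define a map $\pi:\Sigma_U\to\Sigma_W$. Under a consistent labeling, $\pi$ sends the label of $U$ to that of $W$. For fixed $t<t'$ we have two properties.

**(P1)** Let $\varphi$ be unsatisfiable. If $\sigma\in\Sigma_U$ is chosen knowing only $U$, and $\sigma'\in\Sigma_W$ knowing only $W$, possibly with independent coins, then $\Pr[\pi(\sigma)=\sigma']\le\gamma$.

**(P2)** Given $U$, two fixed distinct labels of $U$ have the same image under $\pi$ with probability at most $\gamma$.

For (P1), fix the coins, the ordering, and all edges except the one in place $t+1$ of the ordering. The corresponding entries of $\sigma$ and $\sigma'$ define a labeling, which has to satisfy the remaining random edge. For (P2), take a position where the two labels differ. Given $U$, the blocks $U$ and $W$ differ there with probability at most $L/(N-L)$.

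*Plan of the reduction*

Clients will be decision trees, called programs, that read a labeling and output a word. Words are then placed at sites. If $\ell+1$ programs never give more than two different outputs, they can all be tied to one more client, a hub, and a satisfying labeling yields a double assignment.

In the other direction, we show that each facility used by a program is typically sensitive to the site of some word. For unsatisfiable $\varphi$, we find a hub for which each of these words belongs to only one of its programs. These programs then use disjoint sets of facilities, and the hub needs $\ell+1$ assignments. The words are made private one at a time, by the operation studied next.

## 3. Splits

Fix integers $k\ge2$ and $d\ge1$, and a set $[p]$ of *names*. A *switch* is a pair $(U,g)$, where $U$ is a block and $g:\Sigma_U\to[p]$. Under a labeling, it outputs the value of $g$ at the label of $U$. A random switch has a random block and a uniform $g$.

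A *marked set* is a set $A$ of switches with injective $g$, each with a nonempty set $S(U,g)\subseteq\Sigma_U$ of at most $d$ labels. The names in $g(S(U,g))$ are the *marked names* of the switch. The restriction of $g$ to $S(U,g)$ is its *certificate*. We regard partial maps as sets of pairs, and write $A_U=\{g:(U,g)\in A\}$.

**Definition 2.** A *split* consists of $k$ switches of $A$, with repetitions allowed, and a set $C\subseteq[p]$, such that:

- **(S1)** a marked name of one switch that is not in $C$ is in the image of none of the other $k-1$ switches;
- **(S2)** some marked name of some switch is not in $C$;
- **(S3)** under every consistent labeling of the vertices of the $k$ blocks, either all outputs are equal, or $k-1$ of them are equal to a name outside $C$.

A set of blocks *carries* a split if it contains the blocks of all its switches. A certificate $Q$ is *flexible* for $U$ if, for any set of at most $d$ names not used by $Q$, some $g\in A_U$ has certificate $Q$ and avoids these names.

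**Lemma 1.** *Let $U=U_t$ and $W=U_{t'}$ belong to a chain, with $t\le t'$. Let $Q$ be flexible for $U$, and let $h\in A_W$ satisfy $Q\subseteq h\circ\pi$. If $\{U,W\}$ carries no split, then $S(W,h)\subseteq\pi(\operatorname{dom}Q)$.*

*Proof.* Suppose that $S'=S(W,h)\setminus\pi(\operatorname{dom}Q)$ is nonempty. Since $h$ is injective, $Q$ uses no name of $h(S')$. Choose $g\in A_U$ with certificate $Q$ that avoids $h(S')$. Take $(W,h)$ and $k-1$ copies of $(U,g)$, and let $C$ be the set of names of $Q$. Then (S1) and (S2) hold. If a consistent labeling gives $U$ a label in $\operatorname{dom}Q$, all outputs agree. Otherwise the copies of $(U,g)$ output a name outside $C$, because $g$ is injective. So (S3) holds too, a contradiction. $\square$

The next lemma says that, in the absence of splits, a certificate can be found by reading very few values. It is essential that $\beta$ does not depend on $R$. The second-moment pruning in the proof is in the spirit of [16].

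**Lemma 2.** *For all $k,d$ and $\eta\in(0,1]$ there is $\beta>0$ such that the following holds for every $R$ and all sufficiently large $p$. Suppose that $A_U$ has probability at least $\eta$ and $\{U\}$ carries no split. Then some adaptive randomized procedure reads a uniform $g:\Sigma_U\to[p]$ at no more than $d$ distinct labels, and with probability at least $\beta$ the pairs it reads form a flexible certificate for $U$.*

*Proof.* We use the following observation twice. Attach to each partial map $K$ a set of at most $u$ names. The probability that $g$ contains some $K$ and takes one of the attached names outside $\operatorname{dom}K$ is at most
$$2^RRu/p. \tag{1}$$
Indeed, there are at most $2^R$ domains, and on each of them $g$ determines $K$.

*Step 1: unique certificates.* By (1), for large $p$ the members of $A_U$ whose certificate is not flexible have probability at most $\eta/2$. Take the most frequent size $d_0$ of the remaining certificates. A random partition of $\Sigma_U$ into $d_0$ parts separates $d_0$ given labels with probability at least $d^{-d}$.

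For a partition, let $\mathcal C_0$ be the family of flexible certificates with exactly one label in each part. Let $A_0$ be the set of $g\in A_U$ whose certificate is in $\mathcal C_0$. We can fix the partition so that
$$\Pr[A_0]\ge\eta_1:=\eta/(2d^{d+1}).$$
By Lemma 1 with $W=U$, a map $g\in A_0$ contains no member of $\mathcal C_0$ other than its own certificate.

*Step 2: few certificates.* Put $\alpha=\eta_1/2^{d+1}$. Call a proper subset $K$ of a member of $\mathcal C_0$ *crowded* if
$$\Pr[\,g\text{ contains at most one member of }\mathcal C_0\text{ extending }K\mid K\subseteq g\,]<\alpha .$$
Fix a set of parts and condition on the values of $g$ in them. Suppose that $g$ contains a crowded $K$ with labels in exactly those parts. Which extensions of $K$ lie in $g$ depends only on the other parts, so $A_0$ has conditional probability below $\alpha$.

Let $\mathcal C_1$ be the family of members of $\mathcal C_0$ with no crowded subset. There are at most $2^d$ sets of parts. Hence, with probability at least $\eta_1/2$, $g$ is in $A_U$ and has its certificate in $\mathcal C_1$.

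Let $K$ be a subset of a member of $\mathcal C_1$, with $|K|=d_0-j$. Given $K\subseteq g$, let $X_K$ count the members of $\mathcal C_1$ that extend $K$ and lie in $g$. We claim that
$$\mathbb E X_K\le M_j:=(2^{d+2}/\alpha)^j .$$
This is clear for $j=0$, so let $j\ge1$. Two extensions $Q,Q'$ with $Q\cap Q'=K$ occur independently or exclude each other. For fixed $Q$ and $K\subsetneq K'\subseteq Q$, the expected number of $Q'\subseteq g$ with $Q\cap Q'=K'$, given $Q\subseteq g$, is at most $\mathbb EX_{K'}\le M_{j-1}$. Therefore $\operatorname{Var}X_K\le2^dM_{j-1}\mathbb EX_K$. If $\mathbb EX_K<2$ the claim holds. Otherwise, since $K$ is not crowded, Chebyshev's inequality gives
$$\alpha\le\Pr[X_K\le1]\le2^{d+2}M_{j-1}/\mathbb EX_K,$$
which proves the claim. Taking $K=\emptyset$, we obtain $|\mathcal C_1|p^{-d_0}\le M_d$.

Put $\theta=\eta_1/(4M_d)$. Let $\mathcal C$ consist of those $Q\in\mathcal C_1$ for which
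$$\Pr[\,g\in A_U\text{ and its certificate is }Q\mid Q\subseteq g\,]\ge\theta .$$
The other members of $\mathcal C_1$ account for probability at most $\theta M_d$. So $g$ contains a member of $\mathcal C$ with probability at least $\eta_1/4$.

*Step 3: no large sunflower.* A *sunflower* with kernel $K$ is a family of members $Q\supsetneq K$ of $\mathcal C$ whose petals $Q\setminus K$ pairwise share no label and no name. Suppose that one has $b=\lceil2k/\theta\rceil$ members $Q_1,\dots,Q_b$.

Draw $g_0$ uniformly among the maps containing $K$, and let $g_r$ be $g_0$ overwritten by $Q_r$. Each $g_r$ lies in $A_U$ with certificate $Q_r$ with probability at least $\theta$. For large $p$, $g_0$ takes a name of some petal with probability at most $\theta/2$. Hence some $g_0$ takes no such name and has at least $b\theta/2\ge k$ indices $r$ for which $g_r\in A_U$ has certificate $Q_r$.

Take $k$ of these switches, and let $C$ be the set of names of $K$. Conditions (S1) and (S2) hold. At a label in no petal, all $k$ maps agree. At a label in one of their petals, the other $k-1$ maps agree with $g_0$, and by injectivity their value is outside $C$. This is a split, a contradiction.

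*Step 4: the procedure.* For each $K$, fix a maximal sunflower with kernel $K$, possibly empty. Let $H(K)$ and $H'(K)$ be the sets of labels and of names in its petals. Both have size at most $bd$. Starting from $K=\emptyset$, repeat the following $d_0$ times: read $g$ at a uniform label of $H(K)$ and add the resulting pair to $K$. Give up if $H(K)$ is empty.

By Step 2 and (1), for large $p$ the following holds with probability at least $\eta_1/8$: the map $g$ contains some $Q\in\mathcal C$, and for no $K\subseteq g$ does it take a name of $H'(K)$ outside $\operatorname{dom}K$. In that case, maximality implies that $Q\setminus K$ has a label in $H(K)$ for every $K\subsetneq Q$. The procedure then reads $Q$ with probability at least $(bd)^{-d}$. Take $\beta=\eta_1(bd)^{-d}/8$. $\square$

**Proposition 1.** *For all $k,d$ and $\delta\in(0,1]$ there are $\gamma,L,N$ and $\kappa>0$ such that the following holds for all sufficiently large $p$. If $\varphi$ is unsatisfiable and a marked set $A$ has probability at least $\delta$, then a random chain carries a split with probability at least $\kappa$.*

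*Proof.* Take $\beta$ from Lemma 2 with $\eta=\delta/2$, and set
$$L=\lceil4/\delta\rceil,\qquad \xi=\frac\delta2\Big(\frac{\beta\delta^2}{16}\Big)^2,\qquad\gamma=\frac{\xi}{32d^2},\qquad\kappa=\frac\xi8 .$$
Choose $N$ as in Section 2. This determines $R$, and $p$ is chosen last.

Call a block $U$ *good* if $\Pr[A_U]\ge\delta/2$. The number $X$ of good blocks in a chain has mean at least $\delta L/2\ge2$. So $\mathbb E[X(X-1)]\ge\delta^2L^2/8$, and there are $t<t'$ such that $U=U_t$ and $W=U_{t'}$ are both good with probability at least $\delta^2/8$. Let $\nu$ be the probability that $\{U,W\}$ carries a split, and $\nu(W)$ its conditional value given $W$. Suppose that $\nu<\kappa$.

Give the procedure of Lemma 2 to each good block that carries no split by itself. The procedure *succeeds* if it reads a flexible certificate. Every other block gets a procedure that reads nothing and fails.

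Given $W$, draw two independent blocks $U,U'$ from the conditional law of $U_t$, with maps $\pi,\pi'$ to $\Sigma_W$. We compare two experiments.

- In the *real* one, draw a uniform $h:\Sigma_W\to[p]$ and run the two procedures on $h\circ\pi$ and $h\circ\pi'$.
- In the *ideal* one, run them on two independent uniform maps.

A *clash* occurs when two of the at most $2d$ readings have the same image in $\Sigma_W$. Until the first clash, both experiments return independent uniform names. So a clash has the same probability $\chi(W)$ in both, and they can be coupled to agree when there is none.

In the ideal experiment, (P2) applies to two readings of one procedure. Property (P1) applies to readings of different procedures, because the image under $\pi'$ of a reading of $U'$ can be sampled from $W$ alone. Hence $\mathbb E\chi(W)\le2d^2\gamma$.

Fix $W$. Let $a=a(W)$ be the probability that the procedure of $U$ succeeds in the ideal experiment. Let $\psi(h)$ be this probability in the real experiment, given $h$. The coupling gives $\mathbb E\psi\ge a-\chi$ and $\mathbb E\psi^2\le a^2+\chi$, so
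$$\mathbb E(\psi-a)^2\le3\chi .$$

Suppose that $h\in A_W$, both procedures succeed, and neither $\{U,W\}$ nor $\{U',W\}$ carries a split. By Lemma 1, the images of both sets of readings contain the nonempty set $S(W,h)$, so there is a clash. Thus $\mathbb E[1_{A_W}\psi^2]\le\chi+2\nu(W)$. Since $a^2\le2\psi^2+2(\psi-a)^2$,
$$\Pr[A_W]\,a(W)^2\le8\chi(W)+4\nu(W). \tag{2}$$

Now average over $W$. The right side of (2) becomes at most $16d^2\gamma+4\nu<\xi$. The left side becomes at least
$$\frac\delta2\big(\mathbb E[1_{W\text{ good}}\,a(W)]\big)^2\ge\frac\delta2\,\beta^2\Big(\frac{\delta^2}8-\nu\Big)^2\ge\xi ,$$
a contradiction. $\square$

## 4. Compatible programs

There is one *program* of depth $0$. It outputs the empty word, and its *range* consists of that word. A program of depth $d\ge1$ consists of a switch $(U,g)$ and one subprogram of depth $d-1$ for each name in $[p]$. It outputs the name $c$ given by the switch, followed by the output of subprogram $c$. Its range, $\operatorname{ran}P$, consists of the words $cw$ with $c$ in the image of $g$ and $w$ in the range of subprogram $c$.

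Each depth has its own parameters $\gamma,L,N,p$ and its own Label Cover instance. All these instances are built from $\varphi$, on disjoint sets of vertices. In a random program, the switch and the subprograms are random and independent. Let $\mathcal P$ be the probability space of programs of depth $d$, and $\Lambda$ the set of words with one name for each depth.

Programs are *compatible* if, under every consistent labeling of the vertices occurring in them, they give at most two different outputs.

The following statement concerns tuples of programs and dense subsets because the induction requires both. The positions of a tuple are called *slots*.

**Proposition 2.** *For all $k\ge2$, $d\ge0$ and $\delta\in(0,1]$, one can choose the parameters of $\mathcal P$ and $\delta^*\in(0,\delta]$, depending only on $k,d,\delta$, so that the following holds when $\varphi$ is unsatisfiable.*

*Let $Y$ be a finite probability space, let $s\ge0$, and let $B\subseteq\mathcal P^s\times Y$ have probability at least $\delta$. Let at most $d$ tokens be given. Each token $\tau$ has an owner $o(\tau)\in[k]$, a slot $i(\tau)\in[s]$, and a function $\lambda_\tau$ on $B$ with $\lambda_\tau(\mathbf P,y)\in\operatorname{ran}P_{i(\tau)}$.*

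*Then there are tuples $\mathbf P^1,\dots,\mathbf P^k\in\mathcal P^s$, compatible in each slot, such that with probability at least $\delta^*$ over $y$ we have $(\mathbf P^r,y)\in B$ for all $r$, and*
$$\lambda_\tau(\mathbf P^{o(\tau)},y)\notin\operatorname{ran}P^r_{i(\tau)}\qquad\text{for all }\tau\text{ and all }r\ne o(\tau). \tag{3}$$

*Proof.* If there are no tokens, choose $\mathbf P$ with $\Pr_y[(\mathbf P,y)\in B]\ge\delta$ and take $k$ copies of it. This covers $d=0$. We proceed by induction on $d$, and may assume that slot $1$ has a token.

Choose the parameters of the top switch by Proposition 1 for $k,d,\delta/4$. Take $p$ so large that a random switch fails to be injective with probability at most $\delta/4$.

Let $\omega$ denote all the components of $(\mathbf P,y)$ except the top switch of slot $1$. With probability at least $\delta/2$ over $\omega$, the injective switches that complete $\omega$ to a member of $B$ have probability at least $\delta/4$. Mark each such switch so that its marked names are the first letters of the words $\lambda_\tau$ with $i(\tau)=1$. By Proposition 1 and averaging, some fixed chain carries a split for a set of $\omega$ of probability at least $\kappa\delta/2$.

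Choose a split for each of these $\omega$. By (S2), at one of its switches some token $\tau_0$ of slot $1$ has first letter outside $C$. Order the split so that this switch has number $o(\tau_0)$. For every token $\tau$, let $c_\tau$ be the first letter of $\lambda_\tau$ when $\omega$ is completed by switch number $o(\tau)$.

The ordered split and the letters $c_\tau$ take at most $\Gamma=(Lp^R)^k2^pp^d$ values. Fix a value that occurs with probability at least
$$\delta'=\kappa\delta/(2\Gamma).$$
By averaging, and without reducing this probability, also fix the top switches of slots $2,\dots,s$ and the subprograms of slot $1$ with names outside $C$.

The remaining subprograms are independent. They form the new slots $(i,c)$, where $i\ge2$ or $c\in C$. Let $B'$ be the set of values of these subprograms and of $y$ for which the fixed split and letters occur. It has probability at least $\delta'$.

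Call $\tau$ *settled* if $i(\tau)=1$ and $c_\tau\notin C$. At least one token is settled. Every other token keeps its owner and moves to slot $(i(\tau),c_\tau)$. Its new function is $\lambda_\tau$, evaluated with switch number $o(\tau)$, without its first letter.

Choose the parameters of the lower depths, and $\delta^*$, by the induction hypothesis for $k,d-1,\delta'$. It gives $k$ tuples of subprograms. Assemble $\mathbf P^r$ from the $r$-th switch of the split, the $r$-th tuple, and the fixed components.

For each $y$ provided by the induction, all $(\mathbf P^r,y)$ lie in $B$, and $\lambda_\tau(\mathbf P^{o(\tau)},y)$ begins with $c_\tau$. Property (3) follows from (S1) for settled tokens, and from the induction hypothesis for the others.

It remains to check compatibility, so fix a consistent labeling. In a slot $i\ge2$, the programs share their switch and continue with compatible subprograms. In slot $1$ we use (S3). If all switches output the same name, the programs continue with compatible or identical subprograms. Otherwise, $k-1$ switches output the same name outside $C$. These programs continue with the same fixed subprogram and give one word, and the last program gives one more. $\square$

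## 5. Hardness on the line

The sites will be strings in $[q]^D$. For a vector $y$, let $y_{-\lambda}$ be $y$ without its entry $\lambda$. The distribution and the induction in the next lemma are those of Bun, Nissim, Stemmer and Vadhan [11, Lemma 3.3], with prediction in place of privacy.

**Lemma 3.** *For all $M,q\ge2$ there are $D$ and a random vector $y$ of $M$ strings in $[q]^D$ with the following property. For any functions $\hat s_\lambda(y_{-\lambda})\in[q]^D$, $\lambda\in[M]$, the probability that they all return the same string, and that this string begins with the longest common prefix of $y_1,\dots,y_M$, is at most $M/q$.*

*Proof.* We prove the lemma together with an integer version: there is a bounded random vector $u$ of $M$ positive integers such that any integer functions of the $u_{-\lambda}$ agree on a value in $[\min u,\max u]$ with probability at most $M/q$.

For $M=1$, take $u$ uniform in $[q]$. For $M\ge2$, the lemma implies the integer version when strings are numbered lexicographically. So it suffices to derive the lemma for $M$ from the integer version for $M-1$.

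Choose $D$ larger than every possible entry of $u$. Draw independent uniform strings $z,z_1,\dots,z_{M-1}$. Put $y_M=z$. For $\lambda<M$, let $y_\lambda$ have the first $u_\lambda$ letters of $z$ and the remaining letters of $z_\lambda$.

Suppose that the event occurs. Let $t$ be the length of the longest common prefix of $z$ and the returned string. Then $t\ge\min u$.

If $t>\max u$, then $\hat s_M$ has guessed letter $\max u+1$ of $z$. Given $u$ and $y_{-M}$ that letter is uniform, so this has probability at most $1/q$.

Otherwise $t\in[\min u,\max u]$. For fixed $z,z_1,\dots,z_{M-1}$ and $\lambda<M$, the length of the longest common prefix of $z$ and $\hat s_\lambda$ is a function of $u_{-\lambda}$. All these functions equal $t$, which has probability at most $(M-1)/q$. $\square$

In a *prefix instance* there are two facilities at each site of $[q]^D$, and each client has a prefix of length at most $D$. An assignment is *admissible* if each client uses only sites that begin with its prefix.

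**Theorem 1.** *For every $\ell\ge2$ there are constants $q,D$ for which it is NP-hard to distinguish prefix instances that have an admissible $2$-assignment from those that have no admissible $\ell$-assignment. This holds with $G_T$ bipartite.*

*Proof.* Take $\mathcal P$, $\Lambda$ and $\delta^*$ from Proposition 2 with $k=\ell+1$, $d=k\ell$ and $\delta=1/2$. Set
$$M=|\Lambda|,\qquad\theta=\frac{\delta^*}{2k^2\ell^2M},\qquad q=2\ell M\lceil1/\theta\rceil^M,$$
and take $D$ from Lemma 3. These constants depend only on $\ell$. A *placement* is a map $y:\Lambda\to[q]^D$. There are two kinds of clients.

- For each program $P$ and placement $y$ there is a *terminal* $\langle P,y\rangle$. Placements that agree on $\operatorname{ran}P$ define the same terminal. Its prefix is the longest common prefix of the sites in $y(\operatorname{ran}P)$.
- For each compatible tuple $(P^1,\dots,P^k)$ and placement $y$ there is a *hub*. It has empty prefix and is tied to $\langle P^1,y\rangle,\dots,\langle P^k,y\rangle$.

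A program involves a constant number of Label Cover vertices. Hence there are polynomially many programs, compatibility can be tested by enumeration, and the instance is built in polynomial time.

*Suppose that $\varphi$ is satisfiable.* Take labelings that satisfy all edges at all depths. Give $\langle P,y\rangle$ both facilities at the site where $y$ places the output of $P$. The terminals of a hub then use at most two sites, so two facilities suffice for the hub.

*Suppose that $\varphi$ is unsatisfiable,* and that there is an admissible $\ell$-assignment. List the sites used by $\langle P,y\rangle$ as $s_1(P,y),\dots,s_\ell(P,y)$, with repetitions if necessary. The list depends only on the terminal.

Let $y$ have the distribution of Lemma 3. Given $y_{-\lambda}$, call a site *likely* for $(P,a,\lambda)$ if $s_a(P,y)$ equals it with conditional probability at least $\theta$. There are at most $1/\theta$ likely sites.

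By admissibility, $s_a(P,y)$ begins with the longest common prefix of all entries of $y$. List each set of likely sites in lexicographic order, and apply Lemma 3 to each choice of one list position for every $\lambda$. For fixed $P$ and $a$, this shows that $s_a(P,y)$ is likely for all $\lambda$ with probability at most
$$\lceil1/\theta\rceil^MM/q=1/(2\ell).$$

Hence, on a set $B$ of pairs $(P,y)$ of probability at least $1/2$, every $a\in[\ell]$ has a word $\lambda_a(P,y)$ for which $s_a(P,y)$ is not likely. This word is in $\operatorname{ran}P$, because for $\lambda\notin\operatorname{ran}P$ the site $s_a(P,y)$ is determined by $y_{-\lambda}$.

Apply Proposition 2 with one slot. For each $r\in[k]$ and $a\in[\ell]$, use a token with owner $r$ and function $\lambda_a$. We obtain compatible programs $P^1,\dots,P^k$ such that, with probability at least $\delta^*$ over $y$, all $(P^r,y)$ lie in $B$ and
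$$\lambda_a(P^r,y)\notin\operatorname{ran}P^{r'}\qquad\text{for all }a\text{ and all }r\ne r'. \tag{4}$$

Fix $r\ne r'$, indices $a,a'$, and a word $\lambda\notin\operatorname{ran}P^{r'}$. The site $s_{a'}(P^{r'},y)$ is determined by $y_{-\lambda}$. So the probability that it equals $s_a(P^r,y)$ and is not likely for $(P^r,a,\lambda)$ is at most $\theta$. The union of these events has probability at most $k^2\ell^2M\theta<\delta^*$.

Therefore some $y$ satisfies (4) and avoids all these events. For this $y$, the terminals $\langle P^r,y\rangle$ use pairwise disjoint sets of sites. Their hub needs $k=\ell+1$ facilities, a contradiction. $\square$

In the language of [7, 8], it is NP-hard to distinguish a min-max coverage optimum of at most $2$ from one above $\ell$, with unit costs and a number of interface types that depends only on $\ell$. We now turn prefixes into distances.

**Theorem 2.** *For every $\ell\ge2$ there are constants $m$ and $\varepsilon>0$ such that the following is NP-hard. Given a number $Z$ and an instance on the real line with $n$ clients, $m$ facilities, zero opening costs and bipartite $G_T$, distinguish*
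$$\mathrm{OPT}_2\le Z\qquad\text{from}\qquad\mathrm{OPT}_\ell>n^\varepsilon Z .$$
*In particular, unless P = NP, no polynomial-time algorithm always finds an $\ell$-assignment of cost at most $n^\varepsilon\,\mathrm{OPT}_2$.*

*Proof.* Take an instance of Theorem 1 with $n_0$ clients. By adding untied clients, we may assume that $n_0>16q^2$. Put $\rho=n_0^2$, and place the site $s$ at the point $\sum_{t=1}^Ds_t\rho^{1-t}$. If the longest common prefix of two sites has length $t<D$, their distance lies between $\rho^{-t}/2$ and $q\rho^{-t}$.

Replace each client with a prefix of length $t$ by $\rho^t$ copies, located at a site that begins with that prefix. Copies of tied clients are tied. Then $m=2q^D$ and $n\le n_0^{2D+1}$.

An admissible $2$-assignment gives a solution of cost at most $Z:=2qn_0$.

Suppose instead that there is no admissible $\ell$-assignment, and take any $\ell$-assignment of the new instance. If every original client had a copy that used only admissible facilities, these copies would form an admissible $\ell$-assignment. So there is a client, with a prefix of some length $t$, all of whose copies use an inadmissible facility. Each copy pays at least $\rho^{1-t}/2$, and together they pay at least $\rho/2$. Finally,
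$$\frac{\rho/2}{Z}=\frac{n_0}{4q}>n_0^{1/2}\ge n^{1/(4D+2)}. \qquad\square$$

**Remark 1.** The proof also covers the extension proposed in [5], where each client has exactly $k'$ facilities, for any fixed $2\le k'\le\ell$. It suffices to put $k'$ facilities at each site and adjust the constants, since the argument for unsatisfiable $\varphi$ concerns only sites.

The three-indexed formulation of [5] has a variable $z_{ijj'}$ for each client and each pair of facilities. By [5, Theorem 1], each of its clique facets involves a set of pairwise tied clients, and is valid for the subinstance induced by them. If $G_T$ is bipartite, such a set has at most two clients. The next result needs no complexity assumption.

**Corollary 1.** *For every $\ell\ge2$ there are $m$, $\varepsilon>0$ and arbitrarily large instances of the form in Theorem 2 with the following property. Some fractional solution of the three-indexed formulation has cost below $n^{-\varepsilon}\mathrm{OPT}_\ell$ and satisfies every linear inequality valid for a subinstance induced by at most $n^\varepsilon$ clients. In particular, it satisfies all clique facets.*

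*Proof.* By Schoenebeck's theorem on random formulas [17], there is $c>0$ such that, for all large $v$, some 3SAT formula with $v$ variables and $O(v)$ clauses has two properties. First, no truth assignment satisfies more than $9/10$ of the clauses. Second, each set of at most $cv$ variables has a distribution on truth assignments that satisfy all clauses inside it, and these distributions have consistent marginals.

Use parallel repetitions of its clause–variable game as the Label Cover instances. By [13] they have the required bounds $\gamma$, so the construction above gives $\mathrm{OPT}_\ell>n^\varepsilon Z$.

In the satisfiable case of Theorem 1, the pair given to a client is a function of constantly many labels, and hence of constantly many Boolean variables. Open all facilities, and let $z_{ijj'}$ be the probability that this function gives $\{j,j'\}$ under the local distribution. The cost is at most $Z$.

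Since $n$ is polynomial in $v$, we can decrease $\varepsilon$ so that any $n^\varepsilon$ clients depend on at most $cv$ variables. Each truth assignment in the corresponding distribution induces a consistent labeling, and so a $2$-assignment of these clients. The restriction of $z$ to them is therefore a convex combination of feasible solutions. $\square$

## 6. Rounding algorithms

We now show how much further assignments can achieve. Both algorithms start from the following linear program, whose tie variables are as in [8].
$$
\begin{aligned}
\min\quad&\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}\\
\text{s.t.}\quad&\sum_{j\in J}x_{ij}=2&&\forall i\in I\\
&\sum_{j\in J}w_{ej}=1&&\forall e\in E_T\\
&w_{ej}\le x_{ij}&&\forall e\in E_T,\ i\in e,\ j\in J\\
&x,w\ge0.
\end{aligned}
$$
Fix an optimal solution and put $r_i=\sum_jc_{ij}x_{ij}$. Then $\sum_ir_i\le\mathrm{OPT}_2$, and $\sum_jc_{ij}w_{ej}\le r_i$ whenever $i\in e$. Opening costs are handled separately.

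**Lemma 4.** *In a metric instance, suppose that each tie is given a meeting point in the metric space. Suppose that the ties of each client $i$ have at most $F\ge1$ distinct meeting points, all within distance $\rho_i$ of $i$. Then an $(F+2)$-assignment of cost $O(F)(\mathrm{OPT}_2+\sum_i\rho_i)$ can be found in polynomial time.*

*Proof.* Without ties, the problem is metric fault-tolerant facility location, which has a constant-factor approximation [1]. This gives an open set $O$ and two facilities per client, at total cost $O(\mathrm{OPT}_2)$. For each tie, give both its clients the open facility nearest to the meeting point, with a fixed rule for equal distances. Client $i$ gains at most $F$ facilities, each at distance at most $2\rho_i+\operatorname{dist}(i,O)$. $\square$

*Fixed dimension*

Meeting points are chosen by a recursion along heavy paths, adapted from private algorithms for finding interior points [11, 18]. Let $s=\log^*m+O(1)$ be the number of iterations of $m\mapsto\lceil\log_2m\rceil+1$ needed to reach a value of at most $3$.

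**Lemma 5.** *There is a polynomial-time map $\Phi$ from probability vectors $w$ on $[m]$ to $[m]$ with two properties:*

1. *$\min\operatorname{supp}w\le\Phi(w)\le\max\operatorname{supp}w$;*
2. *if $x\ge0$ has total mass at most $K$, where $K\ge1$, then $\Phi$ takes at most $3(9K(s+1))^s$ values on the probability vectors $w\le x$.*

*Proof.* Fix $\theta\in(0,1)$. By induction on $s$, we construct $\Phi$ with the bound
$$3\Big(\frac{3K}{\theta(1-\theta)^s}\Big)^s. \tag{5}$$
For $s=0$, take the minimum of the support. For $s\ge1$, the lemma follows from (5) with $\theta=1/(s+1)$.

Identify $[m]$ with the first leaves of a complete binary tree of height $H=\lceil\log_2m\rceil$. Let $w(v)$ be the mass below a node $v$. From the root $v_0$, move to the heavier child, the left one if they are equal, as long as its mass exceeds $\theta$. Let $v_0,\dots,v_b$ be the resulting path. Define a probability vector on $\{0,\dots,H\}$ by
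$$w'_t=\frac{w(v_t)-w(v_{t+1})}{1-\theta}\quad(t<b),\qquad w'_b=\frac{w(v_b)-\theta}{1-\theta},\qquad w'_t=0\quad(t>b).$$
Compute $t=\Phi(w')\le b$ recursively. The candidates are the first leaf below $v_t$, the last one, and the last leaf below its left child, if it has children. Return the first candidate with property 1.

Such a candidate exists. If the support of $w$ is not entirely below $v_t$, it has points both inside and outside that subtree, so one of the first two candidates works. Otherwise $w'$ vanishes before $t$, and so $w'_t>0$. Then either $v_t$ is a leaf and is the whole support, or both its children have positive mass and the third candidate works.

To count the values, note that the nodes with $x(v)>\theta$ are covered by at most $K/\theta$ paths from the root. If $w\le x$, the path of $w$ is an initial part of one of them, say $u_0,\dots,u_r$. Define
$$x'_t=\frac{x(u_t)-x(u_{t+1})}{1-\theta}\quad(t\le r),\qquad x'_t=0\quad(t>r),$$
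where the mass of $u_{r+1}$ is taken to be zero. Then $x'$ has mass at most $K/(1-\theta)$. Moreover $w'\le x'$: for $t<b$ we compare the masses of one set of leaves, and for $t=b$ we also use $w(u_{b+1})\le\theta$.

The output is determined by the path, the value $\Phi(w')$, and one of three candidates. The induction hypothesis for $x'$ now gives (5). $\square$

**Theorem 3.** *For instances with rational coordinates in a Euclidean space of fixed dimension, one can find in polynomial time an $\ell$-assignment of cost $O(\ell)\,\mathrm{OPT}_2$, where $\ell=(\log^*m)^{O(\log^*m)}$. The implied constants depend on the dimension.*

*Proof.* Let $\Delta$ be the dimension. We work with the maximum norm, which changes costs by a factor of at most $\sqrt\Delta$.

First we filter, as in [19]. For a tie $e=(i,i')$, Markov's inequality shows that at least half the mass of $w_e$ lies on facilities with $c_{ij}\le4r_i$ and $c_{i'j}\le4r_{i'}$. Restrict $w_e$ to them and normalize. The resulting vector $\bar w_e$ is dominated by $2x_i$ and by $2x_{i'}$, which have mass $4$.

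For each coordinate, sort the facilities by that coordinate and apply Lemma 5 to $\bar w_e$. The meeting point of $e$ takes that coordinate from the facility returned. It lies in the bounding box of the support of $\bar w_e$, and hence within distance $4r_i$ of each $i\in e$.

Each client has at most $F=\big(3(36(s+1))^s\big)^\Delta$ meeting points. Apply Lemma 4. $\square$

*General metrics*

Here we use the exponentially shifted clustering of Miller, Peng, Vladu and Xu [20], independently at several scales.

**Theorem 4.** *For every fixed integer $a\ge1$ there is a randomized polynomial-time algorithm that, on any metric instance and with probability $1-O(1/n)$, finds a $(12a+2)$-assignment of cost $O(n^{2/a}\log n)\,\mathrm{OPT}_2$.*

*Proof.* The *anchor* of a tie $e$ is an end $i$ with the smaller value of $r_i$, and $r_e$ denotes that value. Averaging the triangle inequality over $w_e$ shows that each $i\in e$ is within distance $2r_i$ of the anchor. Put $Z=\sum_ir_i$. If $Z=0$, tied clients coincide and their position serves as the meeting point. So assume that $Z>0$.

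Let $Z_t=Zn^{-t/a}$ for $t=0,\dots,a$. The *scale* of $e$ is the largest $t$ with $r_e\le Z_t$. For this $t$ we have $Z_t\le n^{1/a}r_e+Z/n$.

At least half the mass of $w_e$ lies within distance $2Z_t$ of the anchor. Since $w_e\le x_i$ and $x_i$ has mass $2$, at most four anchors of ties of $i$ at scale $t$ can be pairwise more than $4Z_t$ apart. So these anchors are covered by four balls of radius $4Z_t$.

For each scale $t$, let every client $v$ draw an independent exponential variable $\zeta_v$ of mean $8n^{1/a}Z_t$. The meeting point of a tie of scale $t$ is the client $v$ that maximizes $\zeta_v$ minus the distance from $v$ to the anchor.

The anchor is itself a client, so this distance is at most $\zeta_v$. With probability $1-O(1/n)$, all variables satisfy $\zeta_v\le16n^{1/a}Z_t\ln n$. We can then take $\rho_i=O(n^{2/a}\log n)(r_i+Z/n)$.

Consider a ball with center $o$ and radius $4Z_t$. If $v$ is chosen for an anchor in it, then $\zeta_v-\operatorname{dist}(v,o)$ is within $8Z_t$ of the largest such value. Condition on the $(j+1)$-th largest value and on the $j$ clients above it. By lack of memory, each of them independently exceeds it by at most $8Z_t$ with probability at most $n^{-1/a}$. Hence the ball has more than $j$ meeting points with probability at most $n^{-j/a}$.

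Take one ball for each of the $a+1$ scales. By independence, they have more than $3a$ meeting points in total with probability at most $\binom{3a}{a}n^{-2}$. Four such families cover the anchors of a client. So, with probability $1-O(1/n)$, every client has at most $12a$ meeting points. Apply Lemma 4. $\square$

## 7. Conclusions

Co-location changes the approximability of plant location with double assignment. Without ties, the metric problem has a constant-factor algorithm. With ties, a polynomial factor is NP-hard on the line, and this remains true with any constant number of assignments per client. Clique facets do not prevent a polynomial gap. In fixed dimension, however, a very slowly growing number of assignments gives an almost constant factor.

The constants in our reduction are enormous, so it says nothing about instances of the size tested in [5]. This is partly unavoidable: by Theorem 3, the number of facilities in Theorem 2 must satisfy $(\log^*m)^{O(\log^*m)}>\ell$ unless P = NP. We have not determined the exact number of assignments needed on the line, nor the best exponent $\varepsilon(\ell)$ in general metrics.
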